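\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\operatorname{Var}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Certifying coverage regret under stratified auditing:\\
a short proof by a single comparison}
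\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A document collection chosen under a budget may cover future queries less
well than the best affordable collection. \citet{Ser26} bounds this regret
from a stratified audit, by way of a chaining inequality that holds for all
competitors at once and is made observable by the Maurer--Pontil empirical
Bernstein inequality. We prove the regret theorem by examining one
competitor. The triangle inequality replaces chaining, and no union bound
over competitors is taken. The proof keeps the hypotheses and the confidence
level, and it permits smaller thresholds that do not count the competitors.
We also prove the simultaneous inequality and its observable forms with
their original constants. Their one non-elementary ingredient, concentration
of self-bounding functions, is replaced by Bernstein's inequality for a
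random pairing of the sample.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G15, 60E15;
secondary 68P20.

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

A retrieval system that can store only some of its documents must choose
them from limited evidence about what users will ask. After the choice is
made, fresh queries can be labeled to assess how much coverage was lost.
The assessment must allow for a very large family of alternative choices,
for unequal sampling of different kinds of queries, and for unknown variances
and population proportions.

\citet{Ser26} gives a distribution-free upper confidence bound for this loss.
Theorem~1 of that paper controls the audit errors of all competitors
simultaneously, along the paths of a comparison network. Its Theorems~2 and~3
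make the bound observable. A second simultaneous estimate handles the unknown
proportions, and the regret certificate, its Theorem~4, is deduced from the
two. The observable bounds depend on the empirical Bernstein inequality of
\citet{MP09}, a refinement of \citet{AMS09}. Maurer and Pontil derive it from
a concentration theorem for self-bounding functions, which rests on the
entropy method.

Two ideas shorten this route, and both have a history. The first is that an
upper confidence bound for a maximum need only be correct at the true
maximizer. This is the intersection--union principle \citep{Ber82}. Related
reasoning bounds optimal values in stochastic programming
\citep{MMW99,GJN17}, and \citet[Appendix~G]{CC26} use a fixed population
witness in the same way for selective prediction. The second is the
representation of a $U$-statistic as an average of sums of independent
variables \citep[Section~5]{Hoe63}. \citet{PAR10} and \citet{Ngu19} apply it
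to the sample variance and obtain larger constants than Maurer and Pontil. We
observe that the lower-tail bound for nonnegative variables \citep{Mau03}
removes this loss for the tail needed here.

We proceed in four steps. Lemma~\ref{lem:bern} is Bernstein's inequality,
stated so that it passes to conditional expectations. The simultaneous bound
follows at once (Theorem~\ref{th:sim}); the counting in this step is
Serdyukova's. Two more uses of Lemma~\ref{lem:bern} give the empirical
Bernstein inequality (Lemma~\ref{lem:eb}), and with it both observable radii
(Theorem~\ref{th:obs}). Finally, Theorem~\ref{th:regret} proves the regret
certificate for a range of thresholds that contains the original ones.

The proof of Theorem~\ref{th:regret} needs only the two lemmas and
Hoeffding's inequality. Theorems~\ref{th:sim} and~\ref{th:obs} play no part
in it. They are included because simultaneous validity is itself a principal
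claim of \citet{Ser26}.

%% =====================================================================
\section{Model, audit design, and notation}\label{sec:model}
%% =====================================================================

\subsection{Selections and regret}

The setting is that of \citet{Ser26}. A query $Q$ has unknown law $P$. Each
selection $S$ in a finite nonempty feasible family $\HH_B$ has a measurable
coverage function $h_S$ with values in $[0,1]$. In the application, $h_S(q)$
is the largest relevance to $q$ of a document in $S$; this form will not be
used. Put
\[
 F(S)=\EE h_S(Q),\qquad R_B(S)=\max_{T\in\HH_B}F(T)-F(S).
\]
A pilot, with sigma-field $\FF_0$, determines a family $\CC\subseteq\HH_B$ of
competitors and a selection $\wh S\in\CC$. For $T\in\CC$ let
$D_T=h_T-h_{\wh S}$ and $\Delta_T=F(T)-F(\wh S)$.

\subsection{The two samples}

Every query has an observable stratum $\phi(Q)\in\{0,\ldots,H-1\}$, where
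$H\ge2$. Stratum $h$ has probability $\pi_h>0$ and conditional law $P_h$. We
write $\EE_h$, $\VV_h$ and $\osc_h$ for the mean, the variance, and the
essential supremum minus the essential infimum under $P_h$.

\begin{assumption}[Unlabelled sample]\label{ass:u}
Given $\FF_0$, the queries $Q^{(u)}_1,\ldots,Q^{(u)}_{N_u}$ are iid with law
$P$. The fraction of them in stratum $h$ is denoted by $\wh\pi_h$.
\end{assumption}

\begin{assumption}[Audit]\label{ass:a}
Let $\GG$ be generated by $\FF_0$, the unlabelled sample and the audit counts
$n_h\ge2$. Given $\GG$, the audited queries $Q_{h,i}$, $1\le i\le n_h$, are
independent, and $Q_{h,i}$ has law $P_h$. The values $h_T(Q_{h,i})$,
$T\in\CC$, are observed.
\end{assumption}

Both assumptions are in force throughout. If a count can fall below $2$, the
regret bound $1$ is reported on that event, and the arguments apply on its
complement, which belongs to $\GG$.

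\subsection{The estimation error}

For a bounded function $f$ of the query, let $\wh\EE_hf$ and $s_h^2(f)$ be
the sample mean and the unbiased sample variance of
$f(Q_{h,1}),\ldots,f(Q_{h,n_h})$. Set
\[
 Z(f)=\sum_h\wh\pi_h\bigl(\EE_hf-\wh\EE_hf\bigr),\qquad
 \wh\Delta_T=\sum_h\wh\pi_h\wh\EE_hD_T .
\]
The functional $Z$ is linear, and
\begin{equation}\label{eq:split}
 \Delta_T=\wh\Delta_T+Z(D_T)+\sum_h(\pi_h-\wh\pi_h)\EE_hD_T .
\end{equation}

%% =====================================================================
\section{A Bernstein inequality that survives averaging}\label{sec:bern}
%% =====================================================================

The following inequality is classical \citep[Section~2.8]{BLM13}. We will use
the facts that $v$ bounds uncentered second moments and that $b=0$ is allowed.

\begin{lemma}[One-sided Bernstein inequality]\label{lem:bern}
Let $X_1,\ldots,X_n$ be bounded and independent, with $X_i\le b$ for some
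$b\ge0$ and $\sum_i\EE X_i^2\le v$. Let $W$ be the sum
$\sum_i(X_i-\EE X_i)$, or any conditional expectation of it. For every $t>0$,
\[
 \PP\bigl\{W>\sqrt{2vt}+bt/3\bigr\}\le e^{-t}.
\]
\end{lemma}
\begin{proof}
The third derivative of $(3-x)e^x$ is $-xe^x$, so Taylor's formula gives
$(3-x)e^x\le3+2x+x^2/2$ for all real $x$. Equivalently,
$(1-x/3)(e^x-1-x)\le x^2/2$.

We may assume $v>0$. Put $a=\sqrt{v/(2t)}$ and $\lambda=1/(a+b/3)$. For
$x=\lambda X_i$ we have $1-x/3\ge\lambda a$, and therefore
\[
 \EE e^{\lambda X_i}\le1+\lambda\EE X_i+\frac{\lambda\EE X_i^2}{2a}
 \le\exp\Bigl(\lambda\EE X_i+\frac{\lambda\EE X_i^2}{2a}\Bigr).
\]
Independence and Jensen's inequality give
$\EE e^{\lambda W}\le e^{\lambda v/(2a)}=e^{\lambda at}$. Since
$\sqrt{2vt}=2at$, Markov's inequality bounds the probability by
$e^{\lambda at-\lambda(2at+bt/3)}=e^{-t}$.
\end{proof}

For the stratified audit, define
\[
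 d_2(f)=\Bigl(\sum_h\frac{\wh\pi_h^2}{n_h}\VV_hf\Bigr)^{1/2},\quad
 d_\infty(f)=\max_h\frac{\wh\pi_h}{n_h}\osc_hf,\quad
 \|f\|_t=\sqrt{2t}\,d_2(f)+\frac t3\,d_\infty(f).
\]
Both $d_2$ and $d_\infty$ are seminorms. Hence $\|\cdot\|_t$ is a seminorm,
and it is nondecreasing in $t$. If $f$ and $t>0$ are determined by $\GG$,
Lemma~\ref{lem:bern} for the variables
$\wh\pi_h(\EE_hf-f(Q_{h,i}))/n_h$ reads
\begin{equation}\label{eq:one}
 \PP\{Z(f)>\|f\|_t\mid\GG\}\le e^{-t}.
\end{equation}

%% =====================================================================
\section{The simultaneous multiscale bound}\label{sec:sim}
%% =====================================================================

\begin{definition}[Networks and radii, after \citealp{Ser26}]\label{def:net}
A network consists of $\GG$-measurable maps $\Pi_0,\ldots,\Pi_L:\CC\to\CC$
with $\Pi_0(T)=\wh S$ and $\Pi_L(T)=T$. The path of $T$ is
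\[
 \gamma(T)=\bigl\{(\ell,e):\ 1\le\ell\le L,\
 e=(\Pi_\ell(T),\Pi_{\ell-1}(T)),\ \Pi_\ell(T)\ne\Pi_{\ell-1}(T)\bigr\}.
\]
Let $\Ed_\ell$ be the set of edges $e$ used at level $\ell$ by some path, and
let $\Ed=\bigcup_\ell\Ed_\ell$. Levels with no edge are discarded. Given
$\GG$-measurable thresholds $t_\ell>0$ and nonnegative random variables
$\ov v_e,\ov b_e$, which may depend on the audit, the radius of $T$ is
\begin{equation}\label{eq:radius}
 \Rad(T)=\sum_{(\ell,e)\in\gamma(T)}
 \Bigl(\sqrt{2\ov v_et_\ell}+\tfrac13\ov b_et_\ell\Bigr).
\end{equation}
For $e=(U,V)$ write $G_e=h_U-h_V$. We call $e$ \emph{calibrated} if
$d_2(G_e)^2\le\ov v_e$ and $d_\infty(G_e)\le\ov b_e$.
\end{definition}

By construction $D_T=\sum_{(\ell,e)\in\gamma(T)}G_e$. If the edges on the
path of $T$ are calibrated, then
\begin{equation}\label{eq:path}
 \sum_{(\ell,e)\in\gamma(T)}\|G_e\|_{t_\ell}\le\Rad(T).
\end{equation}

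\begin{theorem}[Simultaneous bound; Theorem~1 of \citealp{Ser26}]\label{th:sim}
Let $t_\ell=\log(|\Ed_\ell|/\alpha_\ell)$, where $\alpha_\ell>0$ and
$\sum_\ell\alpha_\ell=\alpha_a<1$. Suppose that, given $\GG$, all edges are
calibrated with probability at least $1-\alpha_v$. Then
\[
 \PP\{Z(D_T)\le\Rad(T)\text{ for all }T\in\CC\mid\GG\}
 \ge1-\alpha_a-\alpha_v .
\]
\end{theorem}
\begin{proof}
If all edges are calibrated and $Z(D_T)>\Rad(T)$ for some $T$, then linearity
and \eqref{eq:path} force $Z(G_e)>\|G_e\|_{t_\ell}$ for some $\ell$ and
$e\in\Ed_\ell$. By \eqref{eq:one}, this has conditional probability at most
$\sum_\ell|\Ed_\ell|e^{-t_\ell}=\alpha_a$.
\end{proof}

%% =====================================================================
\section{Observable variances by random pairing}\label{sec:obs}
%% =====================================================================

The next statement is Theorem~4 of \citet{MP09}. We deduce it from
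Lemma~\ref{lem:bern} alone.

\begin{lemma}[Empirical Bernstein inequality]\label{lem:eb}
Let $Y_1,\ldots,Y_n$, $n\ge2$, be iid in an interval of length $c$, with
sample mean $\ov Y$ and unbiased sample variance $s^2$. For every $t>0$,
\[
 \PP\Bigl\{\EE Y_1-\ov Y>s\sqrt{\frac{2t}n}+\frac{7ct}{3(n-1)}\Bigr\}
 \le2e^{-t}.
\]
\end{lemma}
\begin{proof}
The case $c=0$ is trivial, so rescale to $c=1$. Let $\sigma^2=\VV Y_1$ and
$k=\lfloor n/2\rfloor$. Draw a uniform permutation $\tau$ of
$\{1,\ldots,n\}$, independent of the sample, and put
\[
 V_j=\tfrac12\bigl(Y_{\tau(2j-1)}-Y_{\tau(2j)}\bigr)^2,\qquad j=1,\ldots,k.
\]
The $V_j$ are iid in $[0,\frac12]$ with mean $\sigma^2$, so
$\EE V_j^2\le\sigma^2/2$. Also $\EE[V_j\mid Y_1,\ldots,Y_n]=s^2$, because
$s^2$ is the average of $\frac12(Y_i-Y_{i'})^2$ over all pairs $i\ne i'$.
Apply Lemma~\ref{lem:bern} to $X_j=-V_j/k$, with $b=0$, with
$v=\sigma^2/(n-1)\ge\sigma^2/(2k)$, and with the conditional expectation
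$W=\sigma^2-s^2$. Except with probability $e^{-t}$,
\[
 \sigma^2-s^2\le\sigma\sqrt{2t/(n-1)},\qquad\text{and hence}\qquad
 \sigma\le s+\sqrt{2t/(n-1)},
\]
since $\sigma(\sigma-s)\le\sigma^2-s^2$ when $\sigma>s$. Next apply
Lemma~\ref{lem:bern} to $X_i=(\EE Y_1-Y_i)/n$. Except with probability
$e^{-t}$,
\[
 \EE Y_1-\ov Y\le\sigma\sqrt{2t/n}+t/(3n).
\]
Insert the bound on $\sigma$ and use
$2/\sqrt{n(n-1)}+1/(3n)\le7/(3(n-1))$.
\end{proof}

Write $\eps_h(f,c,t)=s_h(f)\sqrt{2t/n_h}+7ct/(3(n_h-1))$. If $f$, $c$ and
$t>0$ are determined by $\GG$ and $\osc_hf\le c$, then for either choice of
sign
\begin{equation}\label{eq:eb}
 \PP\bigl\{\pm(\EE_hf-\wh\EE_hf)>\eps_h(f,c,t)\bigm|\GG\bigr\}\le2e^{-t}.
\end{equation}

We now recall the observable calibration of \citet{Ser26}. Fix
$\GG$-measurable predictors $m_{h,e}\in[-1,1]$, known $\GG$-measurable
envelopes $\ov b_{h,e}\in[\osc_hG_e,2]$, and a threshold $t_v>0$. With
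$Y_{h,e}=(G_e-m_{h,e})^2$, set
\begin{equation}\label{eq:cal}
\begin{gathered}
 v^+_{h,e}=\min\bigl\{1,\ \wh\EE_hY_{h,e}
   +\eps_h\bigl(Y_{h,e},(1+|m_{h,e}|)^2,t_v\bigr)\bigr\},\\
 \ov v_e=\sum_h\frac{\wh\pi_h^2}{n_h}v^+_{h,e},\qquad
 \ov b_e=\max_h\frac{\wh\pi_h}{n_h}\ov b_{h,e}.
\end{gathered}
\end{equation}
As $|G_e|\le1$, we have $0\le Y_{h,e}\le(1+|m_{h,e}|)^2$ and
$\VV_hG_e\le\min\{1,\EE_hY_{h,e}\}$. One use of \eqref{eq:eb} in each stratum
therefore gives, for every edge $e$,
\begin{equation}\label{eq:edge}
 \PP\{e\text{ is not calibrated}\mid\GG\}\le2He^{-t_v}.
\end{equation}

\begin{theorem}[Observable radii; Theorems~2 and~3 of \citealp{Ser26}]\label{th:obs}
Let $t_\ell$ be as in Theorem~\ref{th:sim}.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{th:sim} holds for the choice
\eqref{eq:cal} with $t_v=\log(2H|\Ed|/\alpha_v)$.
\item[(b)] Given $\GG$, with probability at least $1-\alpha_a$, every
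$T\in\CC$ satisfies
\[
 Z(D_T)\le\sum_{(\ell,e)\in\gamma(T)}\sum_h
 \wh\pi_h\,\eps_h\bigl(G_e,\ov b_{h,e},t_\ell+\log(2H)\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), sum \eqref{eq:edge} over $\Ed$. If (b) fails, then
$\EE_hG_e-\wh\EE_hG_e$ exceeds the displayed $\eps_h$ for some $h$, $\ell$
and $e\in\Ed_\ell$. By \eqref{eq:eb}, this has conditional probability at
most $\sum_\ell H|\Ed_\ell|\cdot2e^{-t_\ell}/(2H)=\alpha_a$.
\end{proof}

%% =====================================================================
\section{Certified regret from a single competitor}\label{sec:regret}
%% =====================================================================

Let $\Rad$ be given by \eqref{eq:radius} and \eqref{eq:cal}. For two further
thresholds $t_g,t_\pi>0$ and for $T\in\CC\setminus\{\wh S\}$, define
\begin{gather*}
 r_{h,T}=\eps_h(D_T,2,t_g),\qquad
 \rho_{h,T}=\min\bigl\{2,\ |\wh\EE_hD_T-\wh\EE_0D_T|+r_{h,T}+r_{0,T}\bigr\},\\
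 e_\pi=\sqrt{\frac{t_\pi}{2N_u}},\qquad
 U_T=\wh\Delta_T+\Rad(T)+e_\pi\sum_{h=1}^{H-1}\rho_{h,T}.
\end{gather*}
Put $U_{\wh S}=0$ and $\ov R=\min\{1,\max_{T\in\CC}U_T\}$, so that $\ov R=0$
when $\CC=\{\wh S\}$. With $J=|\CC|-1$, the certificate of \citet{Ser26} is
$\ov R$ at the thresholds
\begin{equation}\label{eq:old}
 t_\ell=\log\frac{|\Ed_\ell|}{\alpha_\ell},\quad
 t_v=\log\frac{2H|\Ed|}{\alpha_v},\quad
 t_g=\log\frac{4HJ}{\alpha_g},\quad
 t_\pi=\log\frac{2(H-1)}{\alpha_\pi}.
\end{equation}

We will use Hoeffding's inequality \citep[Theorem~2]{Hoe63}: the average of
$N$ iid variables in an interval of length $c$ falls below its mean by more
than $c\sqrt{t/(2N)}$ with probability at most $e^{-t}$.

\begin{theorem}[Regret certificate]\label{th:regret}
Suppose that $\CC$ contains a maximizer of $F$ over $\HH_B$ with probability
at least $1-\alpha_s$. Let $\alpha_a,\alpha_v,\alpha_g,\alpha_\pi>0$ satisfy
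$\alpha_s+\alpha_a+\alpha_v+\alpha_g+\alpha_\pi\le\alpha<1$. Let
$t_\ell,t_v,t_g$ be $\GG$-measurable and $t_\pi$ constant, with
\begin{equation}\label{eq:new}
 t_\ell\ge\log\frac1{\alpha_a},\quad
 t_v\ge\log\frac{2H\min\{L,|\Ed|\}}{\alpha_v},\quad
 t_g\ge\log\frac4{\alpha_g},\quad
 t_\pi\ge\log\frac1{\alpha_\pi}.
\end{equation}
Then
\[
 \PP\{R_B(\wh S)\le\ov R\}\ge1-\alpha .
\]
The thresholds \eqref{eq:old} satisfy \eqref{eq:new}, so Theorem~4 of
\citet{Ser26} is a special case.
\end{theorem}
\begin{proof}
Let $T$ maximize $F$ over $\CC$, with ties broken by a fixed ordering of
$\HH_B$. This competitor is unknown to the auditor, but it is
$\FF_0$-measurable because $F$ is not random. Except with probability
$\alpha_s$ we have $R_B(\wh S)=\Delta_T$. Since $R_B(\wh S)\le1$, it suffices
to show that $\Delta_T\le U_T$ except with probability
$\alpha_a+\alpha_v+\alpha_g+\alpha_\pi$. There is nothing to prove when
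$T=\wh S$. Otherwise we bound the two errors in \eqref{eq:split}.

\emph{The audit error.} Put $t=\log(1/\alpha_a)$. Then
\[
 Z(D_T)\le\|D_T\|_t
 \le\sum_{(\ell,e)\in\gamma(T)}\|G_e\|_{t_\ell}\le\Rad(T).
\]
The first inequality fails with probability at most $\alpha_a$, by
\eqref{eq:one}. The second always holds, by the triangle inequality and
$t\le t_\ell$. The third fails with probability at most $\alpha_v$, by
\eqref{eq:path} and \eqref{eq:edge}, because the path of $T$ has at most
$\min\{L,|\Ed|\}$ distinct edges.

\emph{The error in the proportions.} Write $\mu_h=\EE_hD_T$. Choose distinct
$\FF_0$-measurable strata $j,k$ with $\mu_j=\max_h\mu_h$ and
$\mu_k=\min_h\mu_h$. Given $\FF_0$, the quantity $\sum_h\wh\pi_h\mu_h$ is the
average of the $N_u$ iid variables $\mu_{\phi(Q_i^{(u)})}\in[\mu_k,\mu_j]$.
By Hoeffding's inequality, except with probability $\alpha_\pi$,
\[
 \sum_h(\pi_h-\wh\pi_h)\mu_h\le e_\pi(\mu_j-\mu_k).
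\]
By \eqref{eq:eb} in strata $j$ and $k$, except with probability
$4e^{-t_g}\le\alpha_g$,
\[
 \mu_j-\mu_k\le\min\bigl\{2,\ \wh\EE_jD_T-\wh\EE_kD_T+r_{j,T}+r_{k,T}\bigr\}
 \le\sum_{h\in\{j,k\}\setminus\{0\}}\rho_{h,T}.
\]
The last inequality is clear if a summand equals $2$. If none does, no
summand is truncated, and it is the triangle inequality through
$\wh\EE_0D_T$. Substituting the three displays into \eqref{eq:split} gives
$\Delta_T\le U_T$.
\end{proof}

\begin{remark}[Simultaneous bounds for the contrasts]\label{rem:all}
At the thresholds \eqref{eq:old}, \citet{Ser26} also obtains
$\Delta_T\le U_T$ for all $T\in\CC$, with probability at least
$1-\alpha_a-\alpha_v-\alpha_g-\alpha_\pi$. For completeness we give the
remaining step, which is taken from that paper. Except with probability
$\alpha_\pi+\alpha_g$, the $2(H-1)$ one-sided Hoeffding bounds give
$|\pi_h-\wh\pi_h|\le e_\pi$ for $h\ge1$, and $2HJ$ instances of
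\eqref{eq:eb} give $|\EE_hD_T-\EE_0D_T|\le\rho_{h,T}$ for $h\ge1$ and
$T\ne\wh S$. The last term of \eqref{eq:split} equals
$\sum_{h\ge1}(\pi_h-\wh\pi_h)(\EE_hD_T-\EE_0D_T)$, so it is then at most
$e_\pi\sum_{h\ge1}\rho_{h,T}$. Theorem~\ref{th:obs}(a) bounds $Z(D_T)$.
Using part (b) instead gives the one-stage certificate, with no term
$\alpha_v$.
\end{remark}

%% =====================================================================
\section{A certificate without a network}\label{sec:gain}
%% =====================================================================

The certificate $\ov R$ is nondecreasing in every threshold. Taking equality
in \eqref{eq:new} therefore gives a certificate that is no larger than the
original one, for every network and every data set. In particular one may
take $L=1$, joining each competitor directly to $\wh S$, with
\[
 t_1=\log\frac1{\alpha_a},\qquad t_v=\log\frac{2H}{\alpha_v},\qquad
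 t_g=\log\frac4{\alpha_g},\qquad t_\pi=\log\frac1{\alpha_\pi}.
\]
None of these values depends on $\CC$.

\paragraph{Numerical illustration.}
The deterministic example in Section~9 of \citet{Ser26} has $J=5000$,
$\alpha_a=0.05$, and two strata with $\wh\pi_h=1/2$ and $n_h=500$. With the
worst-case variance $1$ and range $2$, a direct edge has radius
$\sqrt{0.002\,t}+0.002\,t/3$. At $t=\log(J/\alpha_a)$ this is about $0.159$.
The two-level network of that example lowers it to about $0.115$, provided
that every competitor is uniformly within $0.05$ of one of five
representatives. Theorem~\ref{th:regret} permits $t=\log20$, which gives
about $0.079$ with no such condition.

\paragraph{Scope.}
The smaller thresholds certify the regret of the selection fixed by the
pilot. They do not in general make the bounds $U_T$ valid simultaneously;
a statement about a competitor chosen after the audit calls for
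Remark~\ref{rem:all}. The size of $\CC$ also still affects the value of
$\ov R$, which is a maximum of noisy estimates.

\end{document}
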